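# SMOOTH APPROXIMATION OF DUAL MINIMAX PROBLEMS, AND LAGRANGIANS WHICH CANNOT BE SMOOTHED

Claude

*Autonomous unpublished manuscript*

**Rockafellar's quartets of dual programs and minimax problems include two older classes: Lagrangians, which are affine in the multipliers, and the differentiable saddle-functions of Dantzig, Eisenberg and Cottle. We ask how far the correspondence can be made smooth. Every proper quartet turns out to be a uniform limit of quartets whose four members are real-analytic on the relative interiors of their effective domains. Examples show that affine dependence on the multipliers cannot be retained. For every convex body of multipliers other than a simplex, there is a Lagrangian on a half-space of $R^3$ at infinite uniform distance from all differentiable Lagrangians. For a disc there is one on $R^2$ which cannot be smoothed as a Lagrangian even with error $o(|x|)$, although error $\varepsilon(1+|x|)$ is always attainable.**

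In [9], a closed convex function $F$ generates a concave function $G$ and two saddle-functions $K$ and $J$, and each of the four defines an extremum problem. When $K$ is finite and differentiable, $F$ and $G$ are related to it by the gradient formulas on which the duality theory of [4] rests. How much of the general theory is within reach of those formulas?

The correspondence suggests how to measure this, because it preserves uniform distance. If one member of a quartet changes by at most $\varepsilon$ everywhere, so do the other three, and so do all the extremal values. We use this to prove in Theorem 1 that the four members can be made analytic simultaneously. In particular, a finite convex-concave function on a product of open convex sets is a uniform limit of analytic convex-concave functions. No growth or Lipschitz condition is needed.

The rest of the paper locates the limit of this improvement. Let $U\subset R^m$ be a nonempty open convex set, and let $D\subset R^n$ be a convex body, that is, a compact convex set with interior. A *Lagrangian* on $U\times D$ is a real function

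$$K(x,y)=f_0(x)+y_1f_1(x)+\cdots+y_nf_n(x)$$

which is convex in $x$ for each $y\in D$. Such functions arise from programs with cone constraints when the multipliers are normalized; compare [7, §3.4]. Each is a uniform limit of analytic saddle-functions on $U\times\operatorname{int}D$. Say that $(U,D)$ *admits smoothing* if the approximating functions can always be taken to be Lagrangians. We prove the following.

(a) A given $D$ admits smoothing with every $U$ if and only if it is a simplex.

(b) A given $U$ admits smoothing with every $D$ if and only if it contains no line or $m=1$.

(c) Analytic Lagrangians always approximate with error $\varepsilon(1+|x|)$. For a disc $D$ and any $U$ excluded in (b), differentiable Lagrangians need not approximate with error $o(|x|)$.

By (b), the obstruction needs a free variable and does not occur when $U$ is an open orthant. It does occur on all of $R^3$ for a certain polytope $D$. We do not classify all pairs $(U,D)$; the case of a square $D$ with $U=R^m$, $m\ge2$, is one that remains undecided.

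The closest earlier result is Azagra's theorem [3] that a convex function on an open convex subset of $R^m$ is a uniform limit of analytic convex functions. His construction patches functions by smoothed maxima, which in general preserve neither saddle-functions nor Lagrangians. We follow him in removing the directions of linearity, passing to strong convexity, and finishing with Whitney's theorem [12]. The patching is replaced by the explicit formula of Lemma 3. Goebel [5] has smoothed convex and saddle-functions compatibly with conjugacy, but his approximations need not converge uniformly. Convex-concave approximation on compact sets is studied in [11]. The proof of (a) depends on a theorem of Aubrun, Lami, Palazuelos and Plávala [2] about tensor products of cones.

## 2. Uniform distance between quartets.

We first collect the facts to be used. Throughout, "analytic" means real-analytic. Let $F$ be a closed proper convex function of $z=(x,v)\in R^{m+n}$. Put $G=-F^*$, a function of $w=(u,y)$. The other two members of the *quartet* of $F$ are the equivalence classes $K$ and $J$ of closed saddle-functions whose greatest and least elements are

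$$
\begin{aligned}
\overline K(x,y)&=\inf_v\{F(x,v)-\langle y,v\rangle\},&
\underline K(x,y)&=\sup_u\{G(u,y)+\langle u,x\rangle\},\\
\overline J(u,v)&=\inf_x\{F(x,v)-\langle x,u\rangle\},&
\underline J(u,v)&=\sup_y\{G(u,y)+\langle v,y\rangle\}.
\end{aligned}\tag{2.1}
$$

The following statements come from [9, Theorem 1 and Lemmas 3, 4] and [10, §§34, 37].

(A) The effective domain of $K$ is $\operatorname{dom}_1K\times\operatorname{dom}_2K$. The first factor is the projection of $\operatorname{dom}F$ on the $x$-space, and the second is the projection of $\operatorname{dom}G$ on the $y$-space.

(B) One has $(u,y)\in\partial F(x,v)$ if and only if $(u,-v)\in\partial K(x,y)$. In that case $K(x,y)=F(x,v)-\langle y,v\rangle$.

(C) On the relative interior of $\operatorname{dom}K$, all members of the class agree and $\partial K$ is nonempty. Every finite convex-concave function on a product of nonempty open convex sets extends to such a $K$, with that product as the interior of $\operatorname{dom}K$.

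Two extended-real functions are *within $\varepsilon$* of each other if each is everywhere at most the other plus $\varepsilon$.

**LEMMA 1.** *If $\tilde F$ is a closed convex function within $\varepsilon$ of $F$, then $G$ and the four functions (2.1) are within $\varepsilon$ of their counterparts for $\tilde F$. Corresponding effective domains coincide.*

*Proof.* Each of these functions is obtained from $F$ by operations which preserve order and commute with the addition of constants.

In this situation we say that the two quartets are within $\varepsilon$.

It will be convenient to regard Lagrangians as mappings. A cone $Q\subset R^p$ is *proper* if it is closed and convex, has interior, and contains no line. It is *simplicial* if it is generated by a basis. Its dual is

$$Q^*=\{y\mid\langle y,q\rangle\ge0\text{ for all }q\in Q\}.$$

A mapping $f:U\to R^p$ is *$Q$-convex* if $\langle y,f\rangle$ is convex for each $y\in Q^*$. The Lagrangians on $U\times D$ correspond exactly to the $Q$-convex mappings $f=(f_0,\dots,f_n)$ for

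$$Q=\{q\in R^{n+1}\mid q_0+y_1q_1+\cdots+y_nq_n\ge0\text{ for all }y\in D\}.\tag{2.2}$$

Every proper cone is linearly isomorphic to one of this form, and $Q$ is simplicial precisely when $D$ is a simplex. The maximum over $D$ of $|q_0+\sum y_iq_i|$ is a norm on $R^{n+1}$. Hence errors in the Lagrangian, taken uniformly over $D$, are comparable to Euclidean errors in $f$.

## 3. Strong convexity and smoothing.

Let $Q$ be proper, and let $Y$ be the set of unit vectors in $Q^*$. We call $f$ *strongly $Q$-convex* if each point of $U$ has a convex neighborhood on which, for some $c>0$, all the functions $\langle y,f\rangle-c|\cdot|^2$ with $y\in Y$ are convex. For $Q=[0,\infty)$ we say simply *strongly convex*. The scalar case of the next lemma is known; see [6] and [3].

**LEMMA 2.** *Let $f$ be strongly $Q$-convex on $U$, and let $\eta$ be a positive continuous function on $U$. There is an analytic mapping $g$ with $|g-f|\le\eta$ such that $\langle y,g\rangle$ has positive definite Hessian throughout $U$ for every $y\in Y$.*

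*Proof.* Since $Y$ spans $R^p$, the mapping $f$ is locally Lipschitz. Put

$$r(x)=\tfrac12\min\{1,\operatorname{dist}(x,R^m\setminus U)\}.$$

There are positive continuous functions $c$ and $L$ such that, on the ball of radius $r(x)$ about $x$, the mapping $f$ has Lipschitz constant $L(x)$ and $\langle y,f\rangle-c(x)|\cdot|^2$ is convex for all $y\in Y$. Choose a positive $C^\infty$ function $\delta$ on $U$ with

$$\delta<r/2,\qquad L\delta<\eta/2,\qquad |\nabla\delta|\le1/2,\qquad L\|\nabla^2\delta\|\le c/4 .$$

One may take $\delta=\sum\varepsilon_i\theta_i$, where $\{\theta_i\}$ is a locally finite smooth partition of unity with compact supports and the $\varepsilon_i>0$ are sufficiently small.

Let $\rho$ be a smooth probability density supported in the unit ball, and set

$$g_0(x)=\int f(x+\delta(x)a)\rho(a)\,da
=\delta(x)^{-m}\int f(b)\,\rho\Big(\frac{b-x}{\delta(x)}\Big)\,db .\tag{3.1}$$

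Then $g_0$ is $C^\infty$ and $|g_0-f|<\eta/2$.

Fix $y\in Y$, put $\varphi=\langle y,f\rangle$, and suppose first that $f$ is smooth. Write $\nabla^2\varphi[\xi]$ for the second derivative in direction $\xi$. For $|\xi|=1$ and $|a|\le1$, the second derivative of $\varphi(x+\delta(x)a)$ in direction $\xi$ is

$$\nabla^2\varphi\big[\xi+\langle\nabla\delta,\xi\rangle a\big]
+\langle\nabla\varphi,a\rangle\,\nabla^2\delta[\xi]
\ \ge\ \frac{2c}{4}-\frac c4=\frac c4 .$$

Thus $\nabla^2\langle y,g_0\rangle\ge(c/4)I$.

For general $f$, apply this calculation at a given $x$ to ordinary mollifications of $f$. They satisfy the same bounds on the ball of radius $3r(x)/4$, and the second expression in (3.1) allows passage to the limit in the derivatives.

Finally, by Whitney's theorem [12, Lemma 6], a $C^2$ mapping on an open set can be approximated by an analytic one, together with its derivatives up to order two, within any positive continuous tolerance. Applied to $g_0$, this gives $g$.

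Strong convexity cannot be produced by adding a bounded convex function if the domain contains a line, because such a function is constant along that line. For scalar functions there is another way.

**LEMMA 3.** *Let $f$ be a closed proper convex function on $R^d$ such that $\operatorname{dom}f^*$ has interior, and let $0<\varepsilon<1$. There is a closed convex function $g$ with $f\le g\le f+\varepsilon$ which is strictly convex on all of $\operatorname{dom}f$ and strongly convex on its interior.*

*Proof.* Choose affine minorants $\ell_0,\dots,\ell_d$ of $f$ whose gradients are affinely independent. Define

$$\Psi(z,t)=t+\frac{\varepsilon}{d+1}\sum_{i=0}^d e^{\ell_i(z)-t},$$

and put $g(z)=\Psi(z,f(z))$ on $\operatorname{dom}f$, with $g=+\infty$ elsewhere. Clearly $f\le g\le f+\varepsilon$.

The linear parts of the functions $\ell_i(z)-t$ form a basis, so $\Psi$ has positive definite Hessian on $R^{d+1}$. On the epigraph of $f$ we have $\partial\Psi/\partial t\ge1-\varepsilon>0$. Let $z_0,z_1\in\operatorname{dom}f$ and $z=(1-\lambda)z_0+\lambda z_1$, where $0<\lambda<1$. Then

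$$
\begin{aligned}
g(z)&\le\Psi\big(z,(1-\lambda)f(z_0)+\lambda f(z_1)\big)\\
&\le(1-\lambda)g(z_0)+\lambda g(z_1)-c\lambda(1-\lambda)|z_1-z_0|^2 .
\end{aligned}
$$

Here $c>0$ can be held fixed while the points $(z_i,f(z_i))$ remain in a bounded set. This proves both convexity assertions.

To see that $g$ is closed, suppose $z_j\to z$ and $g(z_j)\le s<\infty$. The numbers $f(z_j)$ lie between $\ell_0(z_j)$ and $s$, so a subsequence converges to some $t\ge f(z)$. Hence $g(z)\le\Psi(z,t)\le s$.

## 4. Analytic quartets.

To control the conjugates of a smoothed function, we must also remove its subgradients at boundary points. We do this by combining one approximation of $f$ with another of $f^*$, in the spirit of Asplund's averaging of norms [1].

**LEMMA 4.** *Let $f$ be closed, proper and convex on $R^d$. Suppose that $\Omega=\operatorname{int}\operatorname{dom}f$ and $\operatorname{int}\operatorname{dom}f^*$ are nonempty. For each $\varepsilon>0$ there is a closed convex function $\tilde f$ within $\varepsilon$ of $f$ which is analytic with positive definite Hessian on $\Omega$ and has no subgradients outside $\Omega$.*

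*Proof.* We may assume $\varepsilon<1$. Apply Lemma 3 with tolerance $\varepsilon/2$ to $f$, obtaining $g_1$. Apply it likewise to $f^*$, and let $g_2$ be the conjugate of the result. Both $g_1$ and $g_2$ are within $\varepsilon/2$ of $f$.

Since $g_2^*$ is strictly convex on its whole domain, $\partial g_2(b)$ has at most one element for every $b$. At a boundary point of $\Omega$, this set is mapped into itself by the addition of an outward normal. It is therefore empty. By [10, Theorem 23.3],

$$g_2'(b;a-b)=-\infty\qquad(b\in\operatorname{dom}f\setminus\Omega,\ a\in\Omega).\tag{4.1}$$

The function $g=(g_1+g_2)/2$ is closed, and it is strongly convex on $\Omega$. It also has property (4.1), because $g_1'(b;a-b)\le g_1(a)-g_1(b)<\infty$.

Apply Lemma 2 to $g$ on $\Omega$, with

$$\eta(z)=\min\{\varepsilon/2,\operatorname{dist}(z,R^d\setminus\Omega)\}.$$

Extend the result by $+\infty$ and let $\tilde f$ be its closure. At a boundary point $b$, the values of $\tilde f$ and $g$ are their limits along the segment from any $a\in\Omega$ [10, Theorem 7.5]. On this segment the two functions differ by at most the distance to $b$. Hence $\tilde f(b)=g(b)$, and $\tilde f'(b;a-b)=-\infty$ when this value is finite. Thus $\partial\tilde f(b)$ is empty, and $\tilde f$ is everywhere within $\varepsilon$ of $f$.

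**THEOREM 1.** *Let $F$ be any closed proper convex function on $R^N$, and let $\varepsilon>0$. There is a closed convex function $\tilde F$ with the following property. For every splitting $R^N=R^m\times R^n$ of the coordinates, the quartet of $\tilde F$ is within $\varepsilon$ of that of $F$, and each of $\tilde F,\tilde G,\tilde K,\tilde J$ is analytic on the relative interior of its effective domain.*

*Proof.* Translating $F$ and subtracting a linear function changes the other members only by translations and affine terms. We may therefore assume that $\operatorname{dom}F$ and $\operatorname{dom}G$ contain the origin. Put

$$M=(\operatorname{dom}G)^\perp,\qquad M'=(\operatorname{dom}F)^\perp .$$

The function $F$ is invariant under translations by $M$, so $M\subset\operatorname{dom}F$. There is thus an orthogonal decomposition $R^N=E\oplus M\oplus M'$. Let $f$ be the restriction of $F$ to $E$. For $a\in E$, $b\in M$ and $b'\in M'$ we have

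$$F(a+b)=f(a),\qquad F^*(a+b')=f^*(a),$$

while $F=+\infty$ off $E\oplus M$ and $F^*=+\infty$ off $E\oplus M'$. The domains of $f$ and $f^*$ contain the origin and span $E$, so they have interior in $E$.

Take $\tilde f$ from Lemma 4, or $\tilde f=f$ if $E=\{0\}$. Define $\tilde F(a+b)=\tilde f(a)$, with $\tilde F=+\infty$ off $E\oplus M$. Lemma 1 gives the assertion about distance. The relation $w\in\partial\tilde F(z)$ holds exactly when

$$z=a+b,\qquad w=\nabla\tilde f(a)+b',\qquad (a,b,b')\in\Omega\times M\times M'.\tag{4.2}$$

Now fix a splitting $z=(x,v)$, $w=(u,y)$. Let $\pi(a,b,b')=(x,y)$ be the analytic mapping determined by (4.2). By (A), its range lies in $\operatorname{dom}K$. By (B) and (C), its range contains the relative interior of $\operatorname{dom}K$.

Let $(\dot a,\dot b,\dot b')$ belong to the kernel of the derivative of $\pi$ at some point. Then $\dot x=0$ and $\dot y=0$, whence

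$$0=\langle\dot z,\dot w\rangle=\nabla^2\tilde f(a)[\dot a].$$

It follows that $\dot a=0$, $\dot b=(0,\dot v)$ and $\dot b'=(\dot u,0)$. By (A), the conditions $\dot b\in M$ and $\dot b'\in M'$ say exactly that $\dot v\perp\operatorname{dom}_2K$ and $\dot u\perp\operatorname{dom}_1K$. The kernel therefore has dimension $N-\dim\operatorname{dom}K$.

Consequently $\pi$ is a submersion into the linear span of $\operatorname{dom}K$. Near each relative interior point of $\operatorname{dom}K$ it has an analytic right inverse. Along this inverse, (B) gives

$$\tilde K(x,y)=\tilde f(a)-\langle y,v\rangle ,$$

so $\tilde K$ is analytic there. Interchanging the two groups of coordinates gives the result for $\tilde J$. The splittings with one group empty give it for $\tilde F$ and $\tilde G$.

**COROLLARY.** *Every finite convex-concave function on a product of open convex sets is a uniform limit, on the whole product, of analytic convex-concave functions.*

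*Proof.* Combine Theorem 1 with (C).

The case $n=0$ is Azagra's theorem. At interior points of $\operatorname{dom}K$, statement (B) yields the gradient formulas

$$\tilde F(x,-\nabla_y\tilde K)=\tilde K-\langle y,\nabla_y\tilde K\rangle,\qquad
\tilde G(\nabla_x\tilde K,y)=\tilde K-\langle x,\nabla_x\tilde K\rangle .$$

When $\operatorname{dom}F$ and $\operatorname{dom}G$ both have interior, $\pi$ has open range, and these formulas describe $\tilde F$ and $\tilde G$ throughout the two interiors.

The error in the corollary cannot be required to vanish at infinity. Indeed, suppose that $|x|-|y|+h(x,y)$ is convex-concave on $R\times R$ and that $h\to0$ at infinity. Convexity of $h(\cdot,y)$ on each of the half-lines $x\ge0$ and $x\le0$ gives $h\ge0$. Concavity in the other variable gives $h\le0$. Hence $h=0$.

## 5. Rigid mappings.

The examples below all use the fact that a convex function on $R$ which is $o(|t|)$ as $|t|\to\infty$ is constant. In each example this forces a nondifferentiable coefficient to be reproduced exactly by every approximation.

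We begin with the cone $S$ of positive semidefinite symmetric $2\times2$ matrices. It corresponds under (2.2) to a disc.

**LEMMA 5.** *The mapping*

$$f(s,t)=|s|\begin{pmatrix}t^2&t\\ t&1\end{pmatrix}
+\begin{pmatrix}s^2+t^2+t^4&0\\0&s^2\end{pmatrix}\tag{5.1}$$

*is $S$-convex on $R^2$. Let $I$ be an open interval containing $0$, and let $g$ be $S$-convex on $I\times R$. If $g(s,t)-f(s,t)=o(|t|)$ as $|t|\to\infty$ for each $s\in I$, then $g$ is not everywhere differentiable.*

*Proof.* The quadratic form of $f(s,t)$, evaluated at $(\alpha,\beta)$, is

$$\varphi=|s|(\alpha t+\beta)^2+(\alpha^2+\beta^2)s^2+\alpha^2(t^2+t^4).$$

For $s\ne0$ we have $\varphi_{ss}=2(\alpha^2+\beta^2)$ and $\varphi_{tt}\ge2\alpha^2(1+t^2)$. Moreover,

$$\varphi_{st}^2=4\alpha^2(\alpha t+\beta)^2\le4\alpha^2(\alpha^2+\beta^2)(1+t^2)\le\varphi_{ss}\varphi_{tt}.$$

Across $s=0$ the derivative $\varphi_s$ increases by $2(\alpha t+\beta)^2$, and $\varphi_t$ is continuous. Thus $\varphi$ is convex on every line other than $s=0$, and by continuity on that line too.

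Now fix $s\in I$. The entry $g_{22}(s,\cdot)$ is convex and $o(|t|)$, so it is constant. It follows that $g_{11}(s,\cdot)+2\beta g_{12}(s,\cdot)$ is convex for every real $\beta$. Dividing by $|\beta|$ and letting $\beta\to\pm\infty$, we find that $g_{12}(s,\cdot)$ is affine. Its slope must be that of $f_{12}(s,\cdot)$. Therefore

$$g_{12}(s,1)-g_{12}(s,0)=|s|\qquad(s\in I),$$

which excludes differentiability.

This example uses the curvature of the disc. To treat every nonsimplicial cone, including the polyhedral ones, we need a statement about faces. Recall that each point of a convex set lies in the relative interior of exactly one face.

**LEMMA 6.** *Let $\Lambda\subset R^p$ be a closed convex set containing $0$, and let $\Phi$ be the face having $0$ in its relative interior. If $h:R\to R^p$ is bounded and $C^2$, with $h''(t)\in\Lambda$ for all $t$, then $\langle y,h\rangle$ is constant for every $y\perp\Phi$.*

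*Proof.* Let $\Phi'$ be the smallest face containing $0$ and all the values of $h''$. Suppose that $0$ is not in its relative interior. Then some linear function $\langle y,\cdot\rangle$ is nonnegative on $\Phi'$ without vanishing identically there. The function $\langle y,h\rangle$ is convex and bounded, hence constant. All values of $h''$ thus lie in the smaller face $\Phi'\cap y^\perp$, which is a contradiction.

Therefore $\Phi'=\Phi$. For $y\perp\Phi$, the function $\langle y,h\rangle$ is then affine and bounded.

For a proper cone $Q\subset R^p$, let $\mathcal A$ be the cone of homogeneous quadratic mappings $A:R^2\to R^p$ with all their values in $Q$. Call $A$ *elementary* if $A(z)=\ell(z)^2q$ for a linear form $\ell$ and some $q\in Q$.

**LEMMA 7.** *If $Q$ is proper and not simplicial, there are $A\in\mathcal A$ and $y\in R^p$, with $\langle y,A\rangle\not\equiv0$, having the following property. Whenever $h:R^2\to R^p$ is bounded and $A+h$ is $Q$-convex, the function $\langle y,h\rangle$ is constant.*

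*Proof.* We use the main theorem of [2], which reads as follows. Let $Q_1,Q_2$ be finite-dimensional proper cones, neither of them simplicial. Then there is a tensor on which $y_1\otimes y_2$ is nonnegative for all $y_1\in Q_1^*$, $y_2\in Q_2^*$, but which is not a sum of tensors $q_1\otimes q_2$ with $q_i\in Q_i$.

Take $Q_1=Q$, and let $Q_2$ be the cone of nonnegative quadratic forms on $R^2$. The dual of $Q_2$ is generated by evaluations at points. The theorem therefore says that some member of $\mathcal A$ is not a sum of elementary mappings. Since $\mathcal A$ is closed and contains no line, it is generated by its extreme rays. Choose a nonelementary $A$ on one of those rays.

Next we choose $y$. Let $Q_0$ be the smallest face of $Q$ containing the range of $A$. Suppose that $A(k)$ lay in the relative interior of $Q_0$ for every unit vector $k$. For nonzero $\ell$ and nonzero $q\in Q_0$, compactness would give $A-\delta\ell^2q\in\mathcal A$ for small $\delta>0$. By extremality, $A$ would be elementary.

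Hence there is a unit vector $k$ such that $A(k)$ lies in the relative interior of a face $\Phi$ strictly contained in $Q_0$. Since $Q\cap\operatorname{span}\Phi=\Phi$, the range of $A$ is not contained in $\operatorname{span}\Phi$. Choose $y\perp\Phi$ with $\langle y,A\rangle\not\equiv0$.

Now let $h$ be as in the statement. It is continuous. Mollification preserves $Q$-convexity and changes $A$ only by an affine mapping. It therefore suffices to treat a smooth $h$ whose derivatives of each order are bounded. For such an $h$, the $Q$-convexity of $A+h$ says that

$$\xi\mapsto A(\xi)+\tfrac12\nabla^2h(z)[\xi]\quad\text{belongs to }\mathcal A\text{ for every }z.\tag{5.2}$$

Apply Lemma 6 to $t\mapsto h(z+tk)$, with $\Lambda=2(Q-A(k))$. The relevant face is $2(\Phi-A(k))$, to which $y$ is orthogonal. Thus $\langle y,h\rangle$ is constant in the direction $k$, and we can write

$$\langle y,h(z)\rangle=\varphi(\ell(z)),$$

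where $\ell$ is now a fixed nonzero linear form vanishing at $k$.

It remains to prove that $\varphi$ is constant. Consider the averages

$$h_T(z)=\frac1{2T}\int_{-T}^Th(z+tk)\,dt .$$

They and their derivatives of each order are bounded independently of $T$. Their derivatives in the direction $k$ tend to zero as $T\to\infty$. By the Arzelà–Ascoli theorem, some sequence of them with $T\to\infty$ converges locally in $C^2$ to a bounded mapping of the form $H(\ell(z))$, and $\langle y,H\rangle=\varphi$.

Because $\mathcal A$ is closed and convex, (5.2) passes to the limit. Hence all values of $H''$ lie in the closed convex set

$$\Lambda'=\{q\in R^p\mid A+\tfrac12\ell^2q\in\mathcal A\}.$$

If both $q$ and $-q$ belong to $\Lambda'$, extremality makes $\ell^2q$ a scalar multiple of $A$. Since $A$ is not elementary, $q=0$. Thus $\{0\}$ is a face of $\Lambda'$. Lemma 6 shows that $H$ is constant, and therefore so is $\varphi$.

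The last example is polyhedral and lives on the whole space. The use of finite differences in its proof is a standard device for ridge functions [8]. For $z\in R^2$, $s\in R$ and $j=1,\dots,6$, put

$$\ell_j(z)=z_1\cos\frac{j\pi}6+z_2\sin\frac{j\pi}6,\qquad
f_j(s,z)=\big(\ell_j(z)^2+|s|\big)^2 .$$

**LEMMA 8.** *The functions $f_j$ are convex on $R^3$ and satisfy*

$$f_1+f_3+f_5=f_2+f_4+f_6 .\tag{5.3}$$

*Let $g_1,\dots,g_6$ be finite convex functions satisfying the same identity. If $g_j(s,z)-f_j(s,z)=o(|z|)$ as $|z|\to\infty$ for each $j$ and $s$, then $g_1$ is not everywhere differentiable.*

*Proof.* Each $f_j$ is the square of a nonnegative convex function. For fixed $(s,z)$, its value is a trigonometric polynomial of degree at most two in $j\pi/3$. Identity (5.3) follows because

$$\sum_{j=1}^6(-1)^je^{i\nu j\pi/3}=0\qquad(\nu=0,\pm1,\pm2).$$

Fix $s$. On each line where $\ell_j$ is constant, $g_j-f_j$ is convex and $o(|z|)$, hence constant. So $g_j-f_j=\varphi_j(\ell_j(z))$ for functions $\varphi_j$ of one variable, and

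$$\sum_j(-1)^j\varphi_j(\ell_j(z))=0 .$$

Given $\tau\ne0$, choose vectors $k_2,\dots,k_6$ with $\ell_j(k_j)=0$ and $\ell_1(k_j)=\tau$. Taking successive differences with these five increments removes every term but the first. The fifth difference of $\varphi_1$ with step $\tau$ is therefore zero.

Thus $\varphi_1(\nu\tau)$ is a polynomial in the integer $\nu$. It is $o(|\nu|)$, so $\varphi_1(\tau)=\varphi_1(0)$. Since $\tau$ and $s$ were arbitrary,

$$g_1(s,z)-g_1(s,0)=\ell_1(z)^4+2|s|\,\ell_1(z)^2 .$$

The right side is not differentiable at $s=0$ when $\ell_1(z)\ne0$.

## 6. Approximation theorems for Lagrangians.

We first establish what can always be achieved, and then use the examples to show where it stops.

**THEOREM 2.** *Let $Q$ be a proper cone, let $f$ be $Q$-convex on an open convex set $U\subset R^m$, and let $\varepsilon>0$. There is an analytic $Q$-convex mapping $g$ on $U$ with*

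$$|g(x)-f(x)|\le\varepsilon(1+|x|).$$

*One can achieve $|g-f|\le\varepsilon$ if $Q$ is simplicial, or $U$ contains no line, or $m=1$.*

*Proof.* Let $e$ be a unit vector interior to $Q$. If $\beta$ is a smooth real function with positive definite Hessian, then $f+\frac12\varepsilon\beta e$ is strongly $Q$-convex, and Lemma 2 applies with $\eta=\varepsilon/2$. The choice $\beta(x)=(1+|x|^2)^{1/2}$ gives the first assertion.

If $U$ contains no line, there are affine functions $\lambda_1,\dots,\lambda_m$, positive on $U$, with independent linear parts. We then take $\beta=m^{-1}\sum e^{-\lambda_i}$, which lies between $0$ and $1$.

If $Q$ is simplicial, apply Azagra's theorem to each coordinate of $f$ in a basis generating $Q$.

There remains $U=R$. The second derivative of $f$ is a locally finite vector measure $\mu$, with $\langle y,\mu\rangle\ge0$ for all $y\in Q^*$. Choose a continuous $\delta:R\to(0,1]$ with $\int\delta\,d|\mu|\le\varepsilon$, and put

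$$g(x)=f(x)+\frac12\int\Big\{\sqrt{(x-t)^2+\delta(t)^2}-|x-t|\Big\}\,d\mu(t).$$

Then $|g-f|\le\varepsilon$. On an interval $|x|<T$, the mapping $2g$ differs by an affine mapping from

$$\int_{|t|\le T+2}\sqrt{(x-t)^2+\delta(t)^2}\,d\mu(t)
+\int_{|t|>T+2}\Big\{\sqrt{(x-t)^2+\delta(t)^2}-|x-t|\Big\}\,d\mu(t).$$

Both integrands are convex in $x$ on this interval, so $g$ is $Q$-convex. Both also extend holomorphically to a complex neighborhood of the interval which does not depend on $t$. There the first is bounded by a constant and the second by a constant times $\delta(t)$. Hence $g$ is analytic.

**THEOREM 3.** *For a convex body $D$, the pair $(U,D)$ admits smoothing for every open convex $U$, in every dimension, if and only if $D$ is a simplex.*

*More precisely, suppose that $D$ is not a simplex and that $U\ne R^m$ contains an affine plane. Then there is a Lagrangian $K$ on $U\times D$ such that*

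$$\sup_{U\times D}|\tilde K-K|=+\infty$$

*for every differentiable Lagrangian $\tilde K$. This applies in particular to an open half-space of $R^3$.*

*Proof.* Theorem 2 covers simplices. Otherwise, take $A$ and $y$ from Lemma 7 for the cone (2.2).

The set $U$ is invariant under translations parallel to the given plane. Since $U\neq R^m$, some nonconstant affine function $s$ is positive on $U$, and it is necessarily constant along those translations. Scale $s$ so that it takes the value $1$ in $U$. Complete it to a system of affine coordinates $(s,z,x')$, where $z\in R^2$ runs along the plane. Define

$$f(s,z,x')=\frac{A(z)}{c(s)},\qquad c(s)=\min\{s,1\}.$$

For a nonnegative quadratic form $B$, the function $B(z)/c$ is jointly convex for $c>0$ and nonincreasing in $c$. Since $c(s)$ is concave, $f$ is $Q$-convex.

Suppose that $g=f+h$ is $Q$-convex with $h$ bounded. Fix $x'$ so that the corresponding section of $U$ is $I\times R^2$, with $I$ an open interval containing $1$. For each $s\in I$, Lemma 7 applies to $A+c(s)h(s,\cdot)$. Therefore

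$$\langle y,g(s,z)-g(s,0)\rangle=\frac{\langle y,A(z)\rangle}{\min\{s,1\}} .$$

Choose $z$ so that the numerator is not zero. The right side is then not differentiable at $s=1$, so $g$ is not differentiable.

For a square $D$ the example is explicit. The values of $K$ at the four vertices, in cyclic order, can be taken to be

$$\frac{2z_1^2}{c(s)},\qquad\frac{(z_1+z_2)^2}{c(s)},\qquad\frac{2z_2^2}{c(s)},\qquad\frac{(z_1-z_2)^2}{c(s)} .$$

The parallelogram law makes these the values of an affine function on the square. Up to a factor it is the only linear relation among the four numerators. Since each numerator has rank one, they determine an extreme ray of $\mathcal A$.

**THEOREM 4.** *For a nonempty open convex set $U\subset R^m$, the pair $(U,D)$ admits smoothing for every convex body $D$ if and only if $U$ contains no line or $m=1$.*

*In either of the following cases there is a Lagrangian $K$ on $U\times D$ for which no differentiable Lagrangian $\tilde K$ satisfies*

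$$\max_{y\in D}|\tilde K(x,y)-K(x,y)|=o(|x|)\qquad(x\in U,\ |x|\to\infty):$$

(i) *$m\ge2$, $U$ contains a line, and $D$ is a disc;*

(ii) *$U=R^3$, and $D$ is a suitable four-dimensional polytope.*

*Thus the linear order of growth in Theorem 2 is best possible.*

*Proof.* Theorem 2 gives the positive assertion. In case (i), choose affine coordinates $(s,t,x')$ with origin in $U$ and with the $t$-axis parallel to the line. Let $f$ be given by (5.1), independently of $x'$. The section $x'=0$ of $U$ has the form $I\times R$ with $0\in I$, and Lemma 5 applies there. This also completes the equivalence.

In case (ii), let $Q$ be the intersection of the nonnegative orthant of $R^6$ with the hyperplane

$$q_1+q_3+q_5=q_2+q_4+q_6 .$$

It is a proper polyhedral cone in a five-dimensional space, so it corresponds to a four-dimensional polytope. The $Q$-convex mappings into this space are precisely the sextuples of convex functions satisfying (5.3). Lemma 8 gives the conclusion.

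Lemma 8 also limits the way in which Theorem 1 can be carried out.

**COROLLARY.** *There is no rule $F\mapsto\tilde F$ which assigns to each finite convex function on $R^3$ a differentiable convex function, keeps each difference $\tilde F-F$ bounded, and takes sums to sums.*

*Proof.* Such a rule would preserve (5.3), contrary to Lemma 8.
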